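# Domination of the empirical spectral process by a weighted empirical process in an arbitrary orthonormal system

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the function-indexed integrated periodogram, formed with an arbitrary orthonormal system $(e_t)$, with an ordinary empirical process. For independent centred observations $Z_t$ with finite variances, the expected supremum of the centred process is at most an absolute constant times that of $n^{-1}\sum_t\zeta_tZ_t^2f(\xi_t)$. Here $\xi_t$ has density $|e_t|^2$ and the $\zeta_t$ are universal symmetric multipliers.

We apply this to linear processes with bounded transfer function and to systems whose averaged squares are dominated by a multiple of a probability measure $P$. Every $\mathscr L^2$-bounded $P$-Donsker class then gives a tight sequence with Gaussian limit points, provided $\int_0^\infty\mathbb P(Z_1^2>u)^{1/2}\,du<\infty$. For the Haar system this moment condition is necessary. A fourth moment suffices under the usual square-root bracketing or uniform entropy conditions, and a second moment suffices for the strong law over bounded Glivenko–Cantelli classes. For iid data with $0<\operatorname{var}(Z_1^2)<\infty$ we also determine the bounded classes on which the process is bounded and equicontinuous uniformly over all vector-valued systems.

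*Keywords:* Periodogram; Orthonormal system; Empirical process; Donsker class; Random quadratic form; Comparison inequality

*AMS classifications:* Primary 62M15, 60E15; secondary 60F17, 60F15

## 1. Introduction

Consider a linear process

$$X_t=\sum_{j=0}^\infty c_jZ_{t-j},\qquad t\in\mathbb Z,\tag{1.1}$$

with iid innovations, $EZ_1=0$ and $EZ_1^2=1$. Given orthonormal functions $e_1,\dots,e_n$ on a measure space $(\Omega,\mu)$, put

$$I_n(x)=\frac1n\Big|\sum_{t=1}^nX_te_t(x)\Big|^2,\qquad J_n(f)=\int fI_n\,d\mu,\qquad \nu_n=\sqrt n\,(J_n-EJ_n).$$

For the trigonometric system, $I_n$ is the periodogram and $J_n$ is the empirical spectral distribution function. We are interested in the behaviour of $\nu_n(f)$ uniformly over $f$ in a class $\mathscr F$.

Since Dahlhaus (1988), this subject has been developed by analogy with empirical processes of independent observations. The hypotheses have remained quite different from the classical ones. Dahlhaus needed exponential moments and square integrability of the metric entropy. Mikosch and Norvaiša (1997) assumed a fourth moment and

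$$\int_0^1\ln N(\varepsilon,\mathscr F,\mathscr L^2)\,d\varepsilon<\infty\tag{1.2}$$

for a weighted $\mathscr L^2$ distance. The classical criteria involve the square root of an entropy. Later work treats weakly dependent series indexed by Sobolev balls (Bardet et al., 2008), locally stationary series (Dahlhaus and Polonik, 2009), stable innovations (Can et al., 2010) and state space models (Fasen-Hartmann and Mayer, 2022). General chaining bounds for quadratic forms, such as that of Krahmer et al. (2014) for sub-Gaussian variables, are expressed through matrix norms. We know of no earlier general principle that transfers bounds for ordinary empirical processes to $\nu_n$.

Mikosch and Norvaiša (1997, Remark 10) also state that their results hold for every orthonormal system. In that generality the statement is incorrect; see Remark 3 below. It nevertheless raises a basic question: how much of the theory follows from orthogonality alone?

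We show that orthogonality is enough to turn the analogy with empirical processes into an inequality. Replace each function $e_t$ by a single random point $\xi_t$ with density $|e_t|^2$. For $X=Z$, Theorem 3.1 gives

$$E\sup_{f\in\mathscr F}|J_n(f)-EJ_n(f)|\le c\,E\sup_{f\in\mathscr F}\Big|\frac1n\sum_{t=1}^n\zeta_tZ_t^2f(\xi_t)\Big|.\tag{1.3}$$

The constant is absolute, and the $\zeta_t$ are iid with a fixed symmetric law having all moments. There is no condition on the size of the class or on the regularity of the system. Thus maximal inequalities for independent observations yield maximal inequalities for the periodogram. We deduce central limit theorems, including one for general Donsker classes with the optimal moment condition, and a strong law.

The proof of (1.3) uses no chaining. We sample $\Omega$ by a Poisson process and discard some points. Each point survives with probability at least $1/2$, and the normalised values of the random function at the survivors have a bounded covariance matrix. This selection rests on the combination of random restriction and Grothendieck factorisation due to Bourgain and Tzafriri (1987) and to Kashin and Tzafriri (see Tropp, 2009). We add a duality argument of the kind used for contention resolution schemes by Chekuri et al. (2014). A decomposition of the variance, made separately at each point of $\Omega$, then deals with innovations of very different sizes.

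Section 2 fixes the notation and Section 3 states the results. Section 4 lists standard tools. The comparison inequality is proved in Section 5, the central limit theorems in Section 6 and the strong law in Section 7.

## 2. Notation and assumptions

Let $\Omega$ be a measurable space whose points are measurable, $\mu$ a $\sigma$-finite measure on it, and $H$ a real separable Hilbert space. Orthonormal systems are taken in $\mathscr L^2(\mu;H)$, so $H=\mathbb R^2$ covers complex systems. Except in Theorem 3.7, the system $e_1,\dots,e_n$ may depend on $n$. Its *mean measure* is the probability measure

$$dQ_n=\frac1n\sum_{t=1}^n|e_t|^2\,d\mu .$$

We call $(h_t)$ a *Bessel family* if $\int|\sum_ty_th_t|^2d\mu\le\sum_ty_t^2$ for all finitely supported real sequences $y$.

We always assume that the transfer function $C(x)=\sum_jc_je^{-ijx}$ of (1.1) is essentially bounded. Classes $\mathscr F$ consist of real measurable functions. We take them countable to avoid questions of measurability. Since $J_n$ is a continuous functional on $\mathscr L^1(Q_n)$, its suprema do not change on passing to the closure of a class.

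We write $Pf=\int f\,dP$, $\|\phi\|_{\mathscr F}=\sup_{f\in\mathscr F}|\phi(f)|$ and

$$\mathscr F(\delta,P)=\{f-g:\ f,g\in\mathscr F,\ P(f-g)^2\le\delta^2\}.$$

The space $\mathscr C_u(\mathscr F)$ consists of the bounded functions on $\mathscr F$ that are uniformly continuous for the $\mathscr L^2(P)$ distance. Donsker classes, Glivenko–Cantelli classes, covering numbers $N$ and bracketing numbers $N_{[\,]}$ are defined as in van der Vaart and Wellner (1996).

The letters $\epsilon_i$ denote random signs, $G_i,G_i'$ standard normal variables, and $N_i$ Poisson variables with mean one. All are independent of each other and of everything else. The multipliers in (1.3) are

$$\zeta_i=N_i(1+|G_i|^3)G_i'.$$

For a finitely supported probability measure $Q$, let $G_Q(f)=\sum_xQ(\{x\})^{1/2}G_xf(x)$. Put

$$\Gamma(\mathscr F)=\sup_QE\|G_Q\|_{\mathscr F},\qquad\Gamma(\mathscr F,\delta)=\sup_QE\|G_Q\|_{\mathscr F(\delta,Q)}.$$

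A uniformly bounded class is *uniformly pregaussian* if $\Gamma(\mathscr F)<\infty$ and $\Gamma(\mathscr F,\delta)\to0$ as $\delta\downarrow0$. By Giné and Zinn (1991), this is equivalent to being Donsker uniformly in the underlying law.

The letter $c$ denotes constants that may differ between occurrences. In Sections 3 and 5 they are absolute.

## 3. Main results

We begin with the comparison inequality. If $\int|h_t|^2d\mu<1$, the "law" $|h_t|^2d\mu$ puts its missing mass on an extra point at which all functions vanish.

**Theorem 3.1** (Comparison inequality). *Let $h_1,\dots,h_n$ be a Bessel family. Let $Z_1,\dots,Z_n$ be independent and centred with finite variances, not necessarily identically distributed, and put $S=\sum_tZ_th_t$. Let $\xi_t$ have law $|h_t|^2d\mu$, independently of each other and of all other variables. Suppose $E|f(\xi_t)|<\infty$ for all $f\in\mathscr F$ and all $t$. Then, for every $r\ge1$,*

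$$E\sup_{f\in\mathscr F}\Big|\int f\,(|S|^2-E|S|^2)\,d\mu\Big|^r\le c^r\,E\sup_{f\in\mathscr F}\Big|\sum_{t=1}^n\zeta_tZ_t^2f(\xi_t)\Big|^r .$$

For linear processes we obtain a bound in terms of an iid sample.

**Corollary 3.2.** *Let $X$ be given by (1.1). Suppose $Q_n\le KP$ for a probability measure $P$ and a constant $K$, and let $\mathscr F\subset\mathscr L^1(P)$. If $\eta_i$ are iid with law $P$, independent of the other variables, then*

$$E\|\nu_n\|_{\mathscr F}\le cK\|C\|_\infty^2\,E\sup_{f\in\mathscr F}\Big|\frac1{\sqrt n}\sum_{i=1}^n\zeta_iZ_i^2f(\eta_i)\Big|.\tag{3.1}$$

**Remarks.** (1) Let $\mu$ be counting measure on a finite set containing $x_1,\dots,x_n$. Take $h_t=1_{\{x_t\}}u_t$ with orthonormal $u_t\in H$. Then $\xi_t=x_t$, and the process on the left of Theorem 3.1 is $\sum_t(Z_t^2-EZ_t^2)f(x_t)$. So weighted empirical processes are themselves special cases of $\nu_n$.

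The $\zeta_t$ cannot be replaced by bounded multipliers. To see this, take random signs $Z_t$, the Fourier basis of $\mathbb Z/n\mathbb Z$, and the indicators of single points. With $r=1$ the left side is at least of order $\ln n$ (Davis and Mikosch, 1999). With bounded multipliers the right side would be at most a multiple of the expected largest occupancy of $n$ balls in $n$ boxes, which is $O(\ln n/\ln\ln n)$.

(2) One may always take $P=Q_n$ and $K=1$. A single pair $(P,K)$ serves for all $n$ in the following cases:

- uniformly bounded systems on a probability space, with $P=\mu$;
- the Haar system, with Lebesgue measure and $K=2$;
- the Legendre polynomials, with the arcsine law and $K=3$, by Bernstein's inequality (Szegő, 1975, Theorem 7.3.3).

The proofs of Corollary 3.2 and Theorem 3.3 use only the Bessel property of $(e_t)$. They therefore also cover bounded tapers and deterministic patterns of missing observations.

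(3) Condition (1.2) is not sufficient for general systems. Let $A_t$ be disjoint intervals of length $2^{-t}$, let $e_t=2^{t/2}1_{A_t}$, and let $\mathscr F$ consist of the indicators of finite unions of the $A_t$. Then $N(\varepsilon,\mathscr F,\mathscr L^2)=O(\varepsilon^{-2})$. But for $X=Z$,

$$\|J_n-EJ_n\|_{\mathscr F}\ge\frac1n\sum_{t=1}^n(Z_t^2-1)_+ ,$$

so even the weak law fails unless $Z_1^2$ is constant.

The next theorem involves the moment condition

$$\int_0^\infty\mathbb P(Z_1^2>u)^{1/2}\,du<\infty.\tag{3.2}$$

It implies $EZ_1^4<\infty$ and follows from $E|Z_1|^{4+\varepsilon}<\infty$.

**Theorem 3.3** (Central limit theorem). *Let $X$ be given by (1.1). Suppose $Q_n\le KP$ for all $n$ and $\sup_{f\in\mathscr F}Pf^2<\infty$. Assume one of the following.*

(a) *$\mathscr F$ is $P$-Donsker and (3.2) holds.*

(b) *$EZ_1^4<\infty$ and $\int_0^1(\ln N_{[\,]}(\varepsilon,\mathscr F,\mathscr L^2(P)))^{1/2}d\varepsilon<\infty$.*

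(c) *$EZ_1^4<\infty$, the class has an envelope $F\in\mathscr L^2(P)$, and*

$$\int_0^1\sup_Q\big(\ln N(\varepsilon\|F\|_{\mathscr L^2(Q)},\mathscr F,\mathscr L^2(Q))\big)^{1/2}d\varepsilon<\infty,$$

*where $Q$ ranges over the finitely supported laws with $QF^2>0$.*

*Then $(\nu_n)$ is tight in $\mathscr C_u(\mathscr F)$ and all its limit points are centred Gaussian. It converges in distribution if and only if $\operatorname{cov}(\nu_n(f),\nu_n(g))$ converges for all $f,g\in\mathscr F$.*

For three classical systems we identify the limit.

**Corollary 3.4.** *Let $\mathscr F$ and $Z$ be as in Theorem 3.3, with $P$ as specified below.*

(A) *Let $e_t(x)=e^{-itx}$ and let $\mu=P$ be the uniform law on $[-\pi,\pi]$. If $\sum_j|c_j|<\infty$, then $\nu_n$ converges in $\mathscr C_u(\mathscr F)$ to a centred Gaussian process with covariance*

$$2P(\tilde f\tilde g|C|^4)+(EZ_1^4-3)\,P(f|C|^2)\,P(g|C|^2),$$

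*where $\tilde f(x)=(f(x)+f(-x))/2$. If also $\sum_jjc_j^2<\infty$, the centring $EJ_n(f)$ may be replaced by $P(f|C|^2)$.*

(B) *Let $X=Z$. Take either the Walsh–Paley system with Lebesgue measure $P$, or the Legendre system with the arcsine law $P$. Then $\nu_n$ converges in $\mathscr C_u(\mathscr F)$ to a centred Gaussian process with covariance $2P(fg)+(EZ_1^4-3)Pf\,Pg$.*

The moment condition in Theorem 3.3(a) cannot be weakened.

**Proposition 3.5.** *Let $X=Z$ and let $(e_t)$ be the Haar system. If (3.2) fails, there is a uniformly bounded class, Donsker for Lebesgue measure, for which $\|\nu_n\|_{\mathscr F}$ is not bounded in probability.*

**Remarks.** (4) Condition (3.2) is the optimal condition of the multiplier central limit theorem (Ledoux and Talagrand, 1986), applied to $Z_1^2$.

(5) Condition (b) allows bracketing entropy of order $\varepsilon^{-a}$ for every $a<2$, while for entropy of this order (1.2) requires $a<1$. On the other hand, (1.2) needs neither brackets nor an envelope. So Theorem 3.3 does not contain the theorem of Mikosch and Norvaiša.

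We now remove all restrictions on the system. Below, $\sup_e$ runs over all $\mu$, all $H$ and all orthonormal $e_1,\dots,e_n\in\mathscr L^2(\mu;H)$.

**Theorem 3.6** (Uniformity in the system). *Let $\mathscr F$ be uniformly bounded and let $X$ be given by (1.1) with $EZ_1^4<\infty$. If $\mathscr F$ is uniformly pregaussian, then*

$$\sup_n\sup_eE\|\nu_n\|_{\mathscr F}<\infty,\qquad\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_eE\|\nu_n\|_{\mathscr F(\delta,Q_n)}=0.\tag{3.3}$$

*Conversely, if $X=Z$ and $\operat{var}(Z_1^2)>0$, then (3.3) implies that $\mathscr F$ is uniformly pregaussian.*

**Theorem 3.7** (Strong law of large numbers). *Let $e_1,e_2,\dots$ be an orthonormal sequence, let $\mathscr F$ be uniformly bounded, and let $X$ be given by (1.1), with no moment assumption beyond the variance. Assume one of the following.*

(a) *$Q_n\le KP$ for all $n$, and $\mathscr F$ is $P$-Glivenko–Cantelli.*

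(b) *$\mathscr F$ is Glivenko–Cantelli uniformly in the underlying law.*

*Then $\|J_n-EJ_n\|_{\mathscr F}\to0$ almost surely.*

**Remark.** (6) Vapnik–Červonenkis classes of sets are uniformly pregaussian and uniformly Glivenko–Cantelli. For them, Theorems 3.6 and 3.7 apply to every orthonormal system.

## 4. Tools

In this section and the next, $r\ge1$ is fixed. For a random vector $Y$ in a finite-dimensional normed space we write $\|Y\|_r=(E\|Y\|^r)^{1/r}$. The letters $x_t,x_{st}$ denote finitely many vectors of that space.

**Lemma 4.1.** (A) *Let $Y_t$ be iid and symmetric with finite $r$th moment. Then $w\mapsto\|\sum w_tY_tx_t\|_r$ is a seminorm that is non-decreasing in each $|w_t|$, and*

$$E|Y_1|\,\Big\|\sum\epsilon_tx_t\Big\|_r\le\Big\|\sum Y_tx_t\Big\|_r.$$

(B) *For independent integrable $Y_t$, we have $\|\sum(Y_t-EY_t)x_t\|_r\le2\|\sum\epsilon_tY_tx_t\|_r$. If the $Y_t$ are centred and $Y'$ is an independent copy of $Y$, then*

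$$\Big\|\sum_{s\ne t}Y_sY_tx_{st}\Big\|_r\le4\Big\|\sum_{s,t}Y_sY_t'x_{st}\Big\|_r.$$

(C) *If $Y$ is a centred Gaussian vector with covariance at most $\kappa^2$ times the identity, then $E\Phi(Y)\le E\Phi((\kappa G_t)_t)$ for every convex $\Phi\ge0$.*

These are the usual contraction, symmetrisation, decoupling and Gaussian comparison inequalities; see Ledoux and Talagrand (1991). The diagonal may be included on the right in (B) for the following reason. For every index set $A$, the sum $\sum_{s\in A,t\notin A}Y_sY_t'x_{st}$ is a conditional expectation of the full decoupled sum. It has the same law as $\sum_{s\in A,t\notin A}Y_sY_tx_{st}$, and one averages over $A$.

**Lemma 4.2.** *Let $Y_t$ be independent, integrable, symmetric random vectors, with independent copies $Y_{t,i}$. Then*

$$(1-e^{-1})\Big\|\sum_tY_t\Big\|_r\le\Big\|\sum_t\sum_{i\le N_t}Y_{t,i}\Big\|_r\le\Big\|\sum_tN_tY_t\Big\|_r.$$

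**Proof.** For the first inequality, integrate out the $Y_{t,i}$ with $i\ge2$ and then the $N_t$, and use Jensen's inequality. For the second, choose $i(t)$ uniformly from $\{1,\dots,N_t\}$ when $N_t\ge1$. The middle sum is a conditional expectation of $\sum_tN_tY_{t,i(t)}$. □

The next statement is the little Grothendieck theorem in Pietsch's factorised form; see Tropp (2009, Section 2).

**Lemma 4.3.** *For vectors $z_1,\dots,z_N$ in a Euclidean space there are $q_i\ge0$ such that*

$$\Big|\sum_iw_iz_i\Big|^2\le\sum_iq_iw_i^2\quad(w\in\mathbb R^N),\qquad\sum_iq_i\le\frac\pi2\sup_{|y|\le1}\Big(\sum_i|\langle z_i,y\rangle|\Big)^2.$$

**Lemma 4.4.** *Let $Z_t$ be iid and centred with $EZ_1^4<\infty$. Let $A_n$ be finite symmetric matrices with bounded Hilbert–Schmidt norms and operator norms tending to zero. If $\operatorname{var}(Z^\top A_nZ)\to s^2$, then $Z^\top A_nZ-EZ^\top A_nZ$ converges in law to $N(0,s^2)$.*

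This is trivial for $s=0$. For $s>0$ it follows from Bhansali et al. (2007), after deleting the diagonal if $Z_1^2$ is constant.

## 5. Proofs of Theorem 3.1 and Corollary 3.2

Let $(\Theta,m)$ be a finite measure space. Call a measurable map $\beta:\Theta\to\mathbb R^n$ *admissible* if

$$|\beta|\le1\qquad\text{and}\qquad\int\langle\beta,y\rangle^2dm\le|y|^2,\quad y\in\mathbb R^n.$$

Let $\omega_1,\dots,\omega_N$ be a Poisson process with intensity $m$. Thus $N$ is Poisson with mean $m(\Theta)$, and the points are iid with law $m/m(\Theta)$. The Gram matrix of the vectors $\beta(\omega_i)$ need not have bounded norm. The first lemma bounds it by a diagonal matrix whose entries are bounded on average at every location.

**Lemma 5.1.** *If $\beta$ is admissible, there are measurable functions $D_1,\dots,D_N\ge0$ of $(\omega_1,\dots,\omega_N)$ such that*

$$\Big|\sum_iw_i\beta(\omega_i)\Big|^2\le\sum_iD_iw_i^2,\qquad w\in\mathbb R^N,\tag{5.1}$$

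*and $E\sum_iD_i\delta_{\omega_i}\le50\,m$ as measures.*

**Proof.** First let $\Theta$ be finite, with all points of positive mass. Let $\mathscr D\subset\mathbb R^\Theta$ be the set of finite measures $E\sum_iD_i\delta_{\omega_i}$ arising from rules that satisfy (5.1). This set is convex.

Given a strictly positive function $\varphi$ on $\Theta$, apply Lemma 4.3 to $z_i=\varphi(\omega_i)^{1/2}\beta(\omega_i)$ and put $D_i=q_i/\varphi(\omega_i)$. Then (5.1) holds, and

$$\sum_iD_i\varphi(\omega_i)\le\frac\pi2R^2,\qquad R=\sup_{|y|\le1}\sum_i|\langle z_i,y\rangle|.$$

For each $y$ with $|y|\le1$, the mean of the sum defining $R$ is at most $(\int\varphi\,dm)^{1/2}$, by the Cauchy–Schwarz inequality.

The difference of the Poisson process and an independent copy is a Poisson process $(\omega_i')$ of intensity $2m$ carrying independent signs. We symmetrise in this way. We then remove the inner absolute values by the contraction principle for Lipschitz maps, which costs a factor 2 (Ledoux and Talagrand, 1991, Theorem 4.12). This gives

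$$(ER^2)^{1/2}\le\Big(\int\varphi\,dm\Big)^{1/2}+2\Big(E\Big|\sum_i\epsilon_i\varphi(\omega_i')^{1/2}\beta(\omega_i')\Big|^2\Big)^{1/2}\le(1+2\sqrt2)\Big(\int\varphi\,dm\Big)^{1/2}.$$

Since $(\pi/2)(1+2\sqrt2)^2<23.1$, we obtain

$$\inf_{\kappa\in\mathscr D}\int\varphi\,d\kappa\le23.1\int\varphi\,dm.\tag{5.2}$$

Applying this to $\varphi+\varepsilon$ extends it to all $\varphi\ge0$.

Suppose $\mathscr D$ misses the open convex set of signed measures $\kappa$ with $\kappa(\{\omega\})<24\,m(\{\omega\})$ for all $\omega$. Separation then gives a non-zero $\varphi\ge0$ with $\int\varphi\,d\kappa\ge24\int\varphi\,dm$ on $\mathscr D$. This contradicts (5.2). So the lemma holds for finite $\Theta$, with constant 24.

For general $\Theta$, put $\varepsilon^2=(1+m(\Theta))^{-1}$. Choose a finite partition such that $\beta$ oscillates by at most $\varepsilon$ on each cell. Let $\bar\beta$ be the average of $\beta$ on each cell. It is admissible by Jensen's inequality.

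The finite case gives numbers $\bar D_i$ for $\bar\beta$ that depend only on the sequence of cells. Given that sequence, each point has the normalised restriction of $m$ to its cell as its law. Hence $E\sum_i\bar D_i\delta_{\omega_i}\le24\,m$. The numbers $D_i=2\bar D_i+2\varepsilon^2N$ satisfy (5.1). Since $E\sum_iN\delta_{\omega_i}=(1+m(\Theta))m$, the constant is $48+2$. □

In what follows, $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^n$, independent of the Poisson process.

**Lemma 5.2.** *Let $\alpha$ and $\beta$ be admissible, and let $\mathbf F$ be an $m$-integrable map into a finite-dimensional normed space. Let $\chi$ be a measurable real function with $|\chi(\omega,y)|\le1+|\langle y,\alpha(\omega)\rangle|^3$. Then*

$$\Big\|\int\chi(\omega,g)\langle g',\beta(\omega)\rangle\mathbf F(\omega)\,dm(\omega)\Big\|_r\le c\,\Big\|\sum_{i\le N}(1+|G_i|^3)G_i'\,\mathbf F(\omega_i)\Big\|_r.$$

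**Proof.** Apply Lemma 5.1 to $\alpha$ and to $\beta$, with the same Poisson process. Let $D_i$ be the sum of the two resulting numbers, and put $A=\{i:D_i\le200\}$. Then

$$E\sum_{i\notin A}\delta_{\omega_i}\le\frac1{200}E\sum_iD_i\delta_{\omega_i}\le\frac m2 .$$

So $E\sum_{i\in A}\delta_{\omega_i}$ has a density $p$ with respect to $m$, with $1/2\le p\le1$. For fixed $g,g'$, the integral in the lemma is the expectation of

$$T=\sum_{i\in A}\frac{\chi(\omega_i,g)}{p(\omega_i)}\langle g',\beta(\omega_i)\rangle\mathbf F(\omega_i).$$

By Jensen's inequality it suffices to bound $\|T\|_r$.

Condition on the Poisson process. By (5.1), both $(\langle g',\beta(\omega_i)\rangle)_{i\in A}$ and $(\langle g,\alpha(\omega_i)\rangle)_{i\in A}$ have covariance at most 200 times the identity. With $g$ fixed, Lemma 4.1(C) replaces the first vector by $(\sqrt{200}\,G_i')_{i\in A}$. Lemma 4.1(A) then replaces $\chi/p$ by $2(1+|\langle g,\alpha(\omega_i)\rangle|^3)$.

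The function

$$(y_i)_{i\in A}\mapsto E_{G'}\Big\|\sum_{i\in A}(1+|y_i|^3)G_i'\mathbf F(\omega_i)\Big\|^r$$

is convex, because the seminorm in Lemma 4.1(A) is monotone. A second use of Lemma 4.1(C) therefore replaces $\langle g,\alpha(\omega_i)\rangle$ by $\sqrt{200}\,G_i$. Finally, Lemma 4.1(A) lets us take out the constants and restore the terms with $i\notin A$. □

We turn to the setting of Theorem 3.1. By monotone convergence we may take $\mathscr F$ finite. We may also take $H=\mathbb R$: expand in a basis of $H$, replace $\Omega$ by $\Omega\times\mathbb N$, and let the functions $f$ ignore the second coordinate. Equip $\mathbb R^{\mathscr F}$ with the maximum norm, and put

$$\mathbf f(x)=(f(x))_{f\in\mathscr F},\qquad x_{st}=\int\mathbf f\,h_sh_t\,d\mu.$$

We first prove a decoupled Gaussian version of the theorem.

**Proposition 5.3.** *If $\sigma_1,\dots,\sigma_n\in\{2^l:l\in\mathbb Z\}$, then*

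$$\Big\|\sum_{s,t}\sigma_s\sigma_tg_sg_t'x_{st}\Big\|_r\le c\,\Big\|\sum_t\zeta_t\sigma_t^2\,\mathbf f(\xi_t)\Big\|_r.\tag{5.3}$$

**Proof.** Define vectors in $\mathbb R^n$ by

$$a_l(x)=\big(h_t(x)1_{\{\sigma_t=2^l\}}\big)_{t\le n},\qquad b(x)=\sum_l2^la_l(x).$$

The $a_l(x)$ have disjoint supports, so $v(x):=|b(x)|^2=\sum_l4^l|a_l(x)|^2$. We discard the points where $v=0$. The sum on the left of (5.3) equals $\int\mathbf f\,\langle g,b\rangle\langle g',b\rangle\,d\mu$.

*Step 1: decomposition of the variance.* Fix $x$. We partition $(0,v(x)]$ in two ways.

The first partition consists of consecutive left-open intervals $L_l$ of lengths $4^l|a_l(x)|^2$, arranged from left to right in decreasing order of $l$. Put $\lambda(u,x)=4^l$ for $u\in L_l$. Then $\lambda$ is non-increasing in $u$.

The second partition consists of $U_k=(4^{-k-1}v,\,4^{-k}v]$ for $k\ge0$. With $\lambda_k(x)=\lambda(4^{-k-1}v,x)$, we have

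$$\lambda\le\lambda_k\ \text{ on }U_k,\qquad\lambda\ge\lambda_k\ \text{ on }U_{k'}\ \text{ for }k'>k.\tag{5.4}$$

Omitting empty intervals $L_l$, set

$$\theta_{kl}=\frac{|U_k\cap L_l|}{|L_l|},\qquad b_k=\sum_l\theta_{kl}2^la_l,\qquad\beta_k=|U_k|^{-1/2}b_k .$$

Then $\sum_k\theta_{kl}=1$, so $\sum_kb_k=b$. Also $|b_k|^2=\sum_l\theta_{kl}^2|L_l|\le|U_k|$, so $|\beta_k|\le1$.

By (5.4), only levels with $4^l\le\lambda_k$ occur in $b_k$. The Cauchy–Schwarz inequality gives

$$\langle b_k,y\rangle^2\le\tfrac43\lambda_k\sum_l\theta_{kl}\langle a_l,y\rangle^2.$$

Sum over $k$, integrate over $x$, and use the Bessel property separately on each level. We obtain

$$\sum_k\int\frac{\langle b_k,y\rangle^2}{\lambda_k}\,d\mu\le\frac43\sum_l\int\langle a_l,y\rangle^2d\mu\le\frac43|y|^2.\tag{5.5}$$

*Step 2: the Poisson space.* Let

$$\Theta=\{(u,x):0<u\le v(x)\},\qquad dm=\frac{du\,d\mu(x)}{\lambda(u,x)},\qquad\mathbf F(u,x)=\lambda(u,x)\mathbf f(x).$$

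The image of $m$ under $(u,x)\mapsto(\lambda(u,x),x)$ is $\sum_t\delta_{\sigma_t^2}\otimes h_t^2\,d\mu$. In particular, $m$ is finite and $\mathbf F$ is integrable. The image of the Poisson process consists of $N_t$ independent copies of $(\sigma_t^2,\xi_t)$ for each $t$, with the extra point ignored. By Lemma 4.2,

$$M:=\Big\|\sum_{i\le N}(1+|G_i|^3)G_i'\mathbf F(\omega_i)\Big\|_r\le\Big\|\sum_t\zeta_t\sigma_t^2\mathbf f(\xi_t)\Big\|_r.\tag{5.6}$$

Put $\beta_k=0$ for $k<0$. For $j\in\mathbb Z$ define

$$\beta^{(j)}(u,x)=\beta_{k+j}(x)\qquad\text{if }u\in U_{k+1},\ k\ge-1.$$

For $j\ge0$ the map $\beta^{(-j)}$ is admissible. Indeed, by (5.4) and (5.5),

$$\int\langle\beta^{(-j)},y\rangle^2dm=\sum_{k\ge0}\int\frac{\langle b_k,y\rangle^2}{|U_k|}\int_{U_{k+j+1}}\frac{du}\lambda\,d\mu\le\frac14\sum_{k\ge0}\int\frac{\langle b_k,y\rangle^2}{\lambda_k}\,d\mu\le|y|^2.$$

*Step 3: summation along diagonals.* Expand both factors of $\int\mathbf f\langle g,b\rangle\langle g',b\rangle d\mu$ using $b=\sum_kb_k$. The double series converges absolutely, since $\sum_k|b_k|\le2\sqrt v$. By the symmetry between $g$ and $g'$, the left side of (5.3) is at most $2\sum_{j\ge0}\|B_j\|_r$, where

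$$B_j=\sum_{k\ge0}\int\mathbf f\,(|U_{k+j}||U_k|)^{1/2}\langle g,\beta_{k+j}\rangle\langle g',\beta_k\rangle\,d\mu.$$

The weight can be written in two ways:

$$(|U_{k+j}||U_k|)^{1/2}=4\cdot2^{-j}|U_{k+1}|=4\cdot2^j|U_{k+j+1}|.$$

Let $\phi_j(z)=z1_{\{|z|\le2^{2j/3}\}}$ and $\psi_j(z)=z-\phi_j(z)$. Split $\langle g,\beta_{k+j}\rangle$ accordingly. Use the first form of the weight for the $\phi_j$ part and the second for the $\psi_j$ part. Since $\mathbf F\,dm=\mathbf f\,du\,d\mu$, we get

$$B_j=4\cdot2^{-j}\int\phi_j(\langle g,\beta^{(j)}\rangle)\langle g',\beta^{(0)}\rangle\,\mathbf F\,dm+4\cdot2^j\int\psi_j(\langle g,\beta^{(0)}\rangle)\langle g',\beta^{(-j)}\rangle\,\mathbf F\,dm.$$

Now

$$2^{-j}|\phi_j(z)|\le2^{-j/3},\qquad2^j|\psi_j(z)|\le2^{-j/3}|z|^3.$$

Lemma 5.2 applies to the first integral with $(\alpha,\beta)=(0,\beta^{(0)})$, and to the second with $(\alpha,\beta)=(\beta^{(0)},\beta^{(-j)})$. Hence $\|B_j\|_r\le c\,2^{-j/3}M$. Sum over $j$ and use (5.6). □

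**Proof of Theorem 3.1.** The vector to be estimated is

$$\sum_t(Z_t^2-EZ_t^2)x_{tt}+\sum_{s\ne t}Z_sZ_tx_{st}.$$

Since $x_{tt}=E\mathbf f(\xi_t)$, Lemma 4.1 and Jensen's inequality bound the norm of the first sum by

$$2\Big\|\sum_t\epsilon_tZ_t^2\mathbf f(\xi_t)\Big\|_r\le c\,\Big\|\sum_t\zeta_tZ_t^2\mathbf f(\xi_t)\Big\|_r.$$

Decoupling and two symmetrisations bound the norm of the second sum by

$$16\,\Big\|\sum_{s,t}\epsilon_s\epsilon_t'Z_sZ_t'x_{st}\Big\|_r.$$

Condition on $Z$ and $Z'$, and delete the indices with $Z_t=Z_t'=0$. Let $\sigma_t$ be the smallest integer power of 2 that is at least $\max(|Z_t|,|Z_t'|)$. Applying Lemma 4.1(A) in each index, we may replace $\epsilon_sZ_s$ by $\sigma_sg_s$ and $\epsilon_t'Z_t'$ by $\sigma_tg_t'$, at the cost of a factor $\pi/2$.

Proposition 5.3 now applies. Since $\sigma_t^2\le4(Z_t^2+Z_t'^2)$, another contraction and integration over $Z,Z'$ give the bound

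$$c\,\Big\|\sum_t\zeta_t(Z_t^2+Z_t'^2)\mathbf f(\xi_t)\Big\|_r\le2c\,\Big\|\sum_t\zeta_tZ_t^2\mathbf f(\xi_t)\Big\|_r.\qquad\square$$

**Proof of Corollary 3.2.** By scaling we assume $\|C\|_\infty=1$, here and in the remaining sections. Put $c_j=0$ for $j<0$, and

$$h_s=\sum_{t=1}^nc_{t-s}e_t,\qquad s\in\mathbb Z.\tag{5.7}$$

Convolution with $(c_j)$ and its adjoint are contractions on $\ell^2(\mathbb Z)$. Therefore $(h_s)$ is a Bessel family, and

$$\sum_s|h_s|^2d\mu\le n\,dQ_n.\tag{5.8}$$

We have $\sum_tX_te_t=\sum_sZ_sh_s$. Take $\mathscr F$ finite. Each $J_n(f)$ is a quadratic form in $X_1,\dots,X_n$, and the series (1.1) converges in mean square. It therefore suffices to prove the bound with $s$ restricted to an arbitrary finite set.

Apply Theorem 3.1 with $r=1$, and then the first inequality of Lemma 4.2. The resulting sum runs over a Poisson process on $\Omega$ with intensity $\sum_s|h_s|^2d\mu\le Kn\,dP$. Its marks are iid, symmetric, and distributed as $W_i=\zeta_iZ_i^2$.

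Adding independent symmetric terms can only increase the expected norm, so we may raise the intensity to $KnP$. We arrive at $E\|\sum_{i\le N}W_i\mathbf f(\eta_i)\|$, where $N$ is Poisson with mean $Kn$. Splitting the sum into blocks of length $n$ bounds this by

$$E\lceil N/n\rceil\;E\Big\|\sum_{i\le n}W_i\mathbf f(\eta_i)\Big\|.$$

Finally $E\lceil N/n\rceil\le K+1\le2K$. □

## 6. Proofs of the central limit theorems

From now on $c$ may depend on the law of $Z_1$.

**Proof of Theorem 3.3.** Let $\mathscr G$ be the class of functions $(w,x)\mapsto wf(x)$, $f\in\mathscr F$. We first check that $\mathscr G$ is Donsker for the law of $(W_1,\eta_1)$. The numbered results quoted in this check are from van der Vaart and Wellner (1996).

In case (a), splitting according to the dyadic size of $|\zeta_1|$ gives

$$\int_0^\infty\mathbb P(|W_1|>u)^{1/2}du\le\Big(1+\sum_{j\ge1}2^j\,\mathbb P(|\zeta_1|>2^{j-1})^{1/2}\Big)\int_0^\infty\mathbb P(Z_1^2>u)^{1/2}du<\infty.$$

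For centred multipliers satisfying this condition and a Donsker class $\mathscr F$, the multiplier central limit theorem (Theorem 2.9.2) says that $\{w(f(x)-Pf):f\in\mathscr F\}$ is Donsker. Adding the functions $wPf$, which form a bounded one-dimensional family, preserves this property.

In case (b), a bracket $[l,u]$ for $f$ gives the bracket $[w_+l-w_-u,\;w_+u-w_-l]$ for $wf$. Its size is $(EW_1^2)^{1/2}$ times that of $[l,u]$. So $\mathscr G$ has a finite bracketing integral, and Ossiander's theorem applies (Theorem 2.5.6).

In case (c), the $\mathscr L^2(Q)$ distance on $\mathscr G$ is the distance on $\mathscr F$ given by the $x$-marginal of $w^2dQ$. So $\mathscr G$ has a finite uniform entropy integral for the square-integrable envelope $|w|F(x)$, and Theorem 2.5.2 applies.

A Donsker class is totally bounded in the standard deviation metric, and its empirical process is asymptotically equicontinuous in mean (Corollary 2.3.12). On $\mathscr G$ this metric is a multiple of the $\mathscr L^2(P)$ distance. Hence $\mathscr F$ is totally bounded in $\mathscr L^2(P)$. Applying (3.1) to $\mathscr F(\delta,P)$ yields

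$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}E\|\nu_n\|_{\mathscr F(\delta,P)}=0.\tag{6.1}$$

The paths of $\nu_n$ lie in $\mathscr C_u(\mathscr F)$, because $I_n\,d\mu\le(\sum_{t\le n}X_t^2)\,dQ_n$.

We turn to the finite-dimensional distributions. With $h_s$ from (5.7), $\nu_n(f)$ is the centred quadratic form in $(Z_s)$ with matrix $n^{-1/2}A(f)$, where

$$A_{st}(f)=\int f\langle h_s,h_t\rangle\,d\mu.$$

The Bessel property and (5.8) give

$$\|A(f)\|_{\rm HS}^2\le\sum_t\int f^2|h_t|^2d\mu\le KnPf^2,\qquad\|A(f)\|_{\rm op}\le\|f\|_\infty.$$

In particular,

$$\operatorname{var}\nu_n(f)\le cKPf^2.\tag{6.2}$$

Truncating $f$ at a level $L$, we also get

$$n^{-1/2}\|A(f)\|_{\rm op}\le Ln^{-1/2}+\big(KPf^21_{\{|f|>L\}}\big)^{1/2}.$$

So the left side tends to zero for every $f\in\mathscr L^2(P)$.

By (6.2), every subsequence has a further subsequence along which all covariances on $\mathscr F$ converge. Along any such subsequence, apply Lemma 4.4 to linear combinations of elements of $\mathscr F$. Use finite sections of the matrices, chosen large enough that the mean square error tends to zero. The finite-dimensional distributions then converge to the centred Gaussian laws with the limiting covariances. Together with (6.1) and total boundedness, this proves all the assertions. □

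**Proof of Corollary 3.4.** By (6.2), it is enough to identify the limiting covariance on a dense subspace of $\mathscr L^2(P)$.

(A) For a trigonometric polynomial $f$, the value $J_n(f)$ is a fixed linear combination of sample autocovariances. The stated covariance is then Bartlett's formula (Brockwell and Davis, 1991, Proposition 7.3.1).

Let $\gamma(h)=\sum_jc_jc_{j+h}$. For $h\ge0$,

$$\sqrt h\,|\gamma(h)|\le\sum_j|c_j|\sqrt{j+h}\,|c_{j+h}|.$$

Under the additional assumption, Minkowski's inequality gives $\sum_h|h|\gamma(h)^2<\infty$. By Parseval's formula and dominated convergence,

$$n\,|EJ_n(f)-P(f|C|^2)|^2\le Pf^2\sum_h\min(1,|h|/n)\,|h|\gamma(h)^2\to0$$

uniformly on $\mathscr F$.

(B) The covariance equals

$$\frac2n\sum_{s,t\le n}A_{st}(f)A_{st}(g)+\frac{EZ_1^4-3}n\sum_{s\le n}A_{ss}(f)A_{ss}(g).$$

Let $f,g$ be Walsh polynomials in the first case and algebraic polynomials in the second. For all but a bounded number of $s\le n$, the function $fe_s$ lies in the span of $e_1,\dots,e_n$. For these $s$ we have $\sum_{t\le n}A_{st}(f)A_{st}(g)=\int fge_s^2\,d\mu$.

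It remains to note that $e_s^2d\mu=dP$ for the Walsh system, while $e_s^2d\mu$ converges weakly to the arcsine law for the Legendre system (Szegő, 1975, Theorem 8.21.2). □

**Proof of Proposition 3.5.** Let $n$ be a power of 2, and let $\Delta_1,\dots,\Delta_n$ be the dyadic intervals of length $1/n$. Let $\mathscr F_n$ be the finite class of step functions that take the values $\pm i^{-1/2}$, $i=1,\dots,n$, on these intervals in some order.

For a signed measure $\kappa$, let $(\kappa_i^*)$ be the decreasing rearrangement of $(|\kappa(\Delta_i)|)$. If at most $s$ of these numbers are non-zero, Hölder's inequality gives

$$\|\kappa\|_{\mathscr F_n}=\sum_ii^{-1/2}\kappa_i^*\le3s^{1/4}\Big(\sum_i\kappa(\Delta_i)^4\Big)^{1/4}.$$

Take $\kappa=\sum_{i\le k}\epsilon_i\delta_{\eta_i}$ with uniformly distributed $\eta_i$. Then $s\le\min(k,n)$ and $E\sum_i\kappa(\Delta_i)^4\le k+3k^2/n$. Hence $E\|\kappa\|_{\mathscr F_n}\le5\sqrt k$ for all $k$ and $n$.

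It follows that $\mathscr F=\bigcup_{j\ge1}2^{-j}\mathscr F_{n_j}$ is Donsker for any powers of two $n_j$. Indeed, the part with $j\le j_0$ is finite. On the remaining part, the expected supremum of the empirical process is at most $10\cdot2^{-j_0}$ for every sample size.

The Haar function $e_{n+i}$ is supported by $\Delta_i$. So $\int_{\Delta_i}(\sum_{t\le2n}Z_te_t)^2dx$ is at least $Z_{n+i}^2$, and its mean is 2. With $R_n(u)=\#\{i\le n:Z_{n+i}^2>u\}$, we obtain

$$\sqrt{2n}\,\|\nu_{2n}\|_{\mathscr F_n}\ge\int_0^\infty\sum_{i\le R_n(u)}i^{-1/2}\,du-4\sqrt n\ge\sqrt n\Big(\int_0^\infty(R_n(u)/n)^{1/2}du-4\Big).$$

If (3.2) fails, the last integral tends to infinity in probability, by the law of large numbers. Choose an increasing sequence $n_j$ with $\mathbb P(\|\nu_{2n_j}\|_{\mathscr F_{n_j}}>j2^j)\ge1/2$. Then $\mathbb P(\|\nu_{2n_j}\|_{\mathscr F}>j)\ge1/2$ for all $j$. □

**Proof of Theorem 3.6.** Assume $|f|\le1$ on $\mathscr F$, and use (3.1) with $P=Q_n$ and $K=1$. Write $W_i=V_iG_i'$, where $V_i=N_i(1+|G_i|^3)Z_i^2$ is square integrable. Put

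$$R^2=\frac1n\sum_{i\le n}V_i^2,\qquad\hat Q=\frac1{nR^2}\sum_{i\le n}V_i^2\delta_{\eta_i}.$$

Given $(V_i,\eta_i)$, the process on the right of (3.1) has the law of $RG_{\hat Q}$, and it vanishes if $R=0$. Hence $E\|\nu_n\|_{\mathscr F}\le c\,\Gamma(\mathscr F)$.

For the second assertion in (3.3), let

$$T=\sup_{f,g\in\mathscr F}\Big|\frac1n\sum_{i\le n}V_i^2(f-g)^2(\eta_i)-EV_1^2\,P(f-g)^2\Big|.$$

Truncate $V_i$ at $L$, symmetrise, and apply the contraction principle to $z\mapsto z^2$ on $[-2,2]$. This gives

$$ET\le cL^2\,\Gamma(\mathscr F)\,n^{-1/2}+8EV_1^21_{\{V_1>L\}}.$$

Thus $ET\to0$ uniformly in $P$. So the event $\{T\le\delta^2EV_1^2,\ R^2\ge EV_1^2/2\}$ has probability tending to one, uniformly in $P$.

On this event $\mathscr F(\delta,P)\subset\mathscr F(2\delta,\hat Q)$. On its complement, the conditional expected supremum is at most $2R\,\Gamma(\mathscr F)$, and $ER^2=EV_1^2$. Therefore

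$$\limsup_{n\to\infty}\sup_eE\|\nu_n\|_{\mathscr F(\delta,Q_n)}\le c\,\Gamma(\mathscr F,2\delta),$$

which proves (3.3).

Conversely, fix a finitely supported $Q$. Choose points $x_t$ in its support whose empirical measures converge to $Q$, and use the system of Remark 1. Then $Q_n$ is the empirical measure of $x_1,\dots,x_n$. By the finite-dimensional central limit theorem,

$$\nu_n=n^{-1/2}\sum_{t\le n}(Z_t^2-1)\delta_{x_t}\xrightarrow{d}(\operatorname{var}Z_1^2)^{1/2}G_Q.$$

Also $\mathscr F(\delta/2,Q)\subset\mathscr F(\delta,Q_n)$ for large $n$. Fatou's lemma, followed by the supremum over $Q$, gives

$$(\operatorname{var}Z_1^2)^{1/2}\,\Gamma(\mathscr F,\delta/2)\le\limsup_{n\to\infty}\sup_eE\|\nu_n\|_{\mathscr F(\delta,Q_n)}.$$

The same argument bounds $\Gamma(\mathscr F)$. □

## 7. Proof of Theorem 3.7

Assume $|f|\le1$ on $\mathscr F$. Put $S_n=\sum_{t\le n}X_te_t$ and $\Psi_n=n\|J_n-EJ_n\|_{\mathscr F}$. In this section $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\mathscr L^2(\mu;H)$.

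We first treat bounded centred innovations. Their variance may be arbitrary, since (3.1) is homogeneous in $Z$.

Apply (3.1) with the given $P$ in case (a), and with $P=Q_n$ in case (b). By truncation and contraction,

$$\frac1nE\Psi_n\le cK\Big(L\,E\Big\|\frac1n\sum_{i\le n}\epsilon_i\delta_{\eta_i}\Big\|_{\mathscr F}+E|W_1|1_{\{|W_1|>L\}}\Big).$$

The symmetrised average is at most $2E\|n^{-1}\sum_{i\le n}\delta_{\eta_i}-P\|_{\mathscr F}+n^{-1/2}$, which tends to zero by hypothesis. Hence $E\Psi_n=o(n)$.

Next we show that $\operatorname{var}\Psi_n\le cn$. By approximation, we may take $\mathscr F$ finite and keep finitely many of the $h_s$ in (5.7). Let $f^*$ attain the supremum in $\Psi_n$. Let $\Psi_n^{(s)}$ be obtained by replacing $Z_s$ with an independent copy. Since the innovations are bounded,

$$(\Psi_n-\Psi_n^{(s)})_+\le c\,\big(|\langle h_s,f^*S_n\rangle|+\|h_s\|^2\big).$$

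The function $f^*$ does not depend on $s$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), the Bessel property and (5.8) give

$$\operatorname{var}\Psi_n\le\sum_sE(\Psi_n-\Psi_n^{(s)})_+^2\le c\Big(E\|S_n\|^2+\sum_s\|h_s\|^2\Big)\le cn.$$

Fix $\varepsilon\in(0,1)$. By Chebyshev's inequality and the Borel–Cantelli lemma, $\Psi_n/n\to0$ almost surely along $n_k=\lfloor(1+\varepsilon)^k\rfloor$.

To pass to all $n$, we use

$$\int\big||u|^2-|u'|^2\big|\,d\mu\le\|u-u'\|\,(\|u\|+\|u'\|).\tag{7.1}$$

For $n_k\le n\le n_{k+1}$, orthonormality gives $\|S_n-S_{n_k}\|^2\le\sum_{n_k<t\le n_{k+1}}X_t^2$. Apply (7.1) both pathwise and in expectation. The ergodic theorem for $(X_t^2)$ then gives $\limsup_n\Psi_n/n\le c\sqrt\varepsilon$ almost surely. Letting $\varepsilon\downarrow0$ settles the bounded case.

For general innovations, write $Z_t=Z_t^{(1)}+Z_t^{(2)}$, where $Z_t^{(1)}$ is a centred truncation of $Z_t$ and $E(Z_t^{(2)})^2\le\varepsilon$. Let $X^{(i)}$ and $S_n^{(i)}$ be the corresponding linear processes and sums. The bounded case applies to $X^{(1)}$. By the ergodic theorem, almost surely,

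$$n^{-1}\|S_n-S_n^{(1)}\|^2\to E(X_1^{(2)})^2\le\varepsilon.$$

Using (7.1) again, pathwise and in expectation, we get $\limsup_n\Psi_n/n\le4\sqrt\varepsilon$ almost surely. Since $\varepsilon$ is arbitrary, the theorem follows. □
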